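# Worst-Case Change of the Sparse Subspace Clustering Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the sparse subspace clustering graph one arrival can rewrite when data pass through a sliding window. Consider unit-norm data in a $d$-dimensional subspace, with fidelity weight $\lambda>1$. The largest number of points whose Lasso representations can use one given point equals the largest number of unit vectors in $\mathbb R^{d-1}$ with pairwise distances greater than $\lambda^{-1/2}$. The largest number of representations that one step of the window can change is exactly twice this. These bounds hold for every window length, data distribution and arrival order. For an arbitrary union of $S\ge3$ subspaces, the worst case has order $S\lambda^{(d-1)/2}$. Consequences include the sharp order of the drift of the minimizer and a dynamic regret bound with no variability assumption.

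**Index Terms:** Subspace clustering; sparse representation; spherical codes; time-varying optimization.

## 1. Introduction and Problem Setup

Algorithms for data streams save work by reusing the previous solution, so their performance depends on how far one datum can move that solution. In time-varying optimization this movement is usually bounded by assumption [1, 2, 3]. The present paper derives it from the geometry of the problem in the case of sparse subspace clustering (SSC) [4].

SSC first writes each point as a sparse combination of the others, and then applies spectral clustering to the graph of coefficients. Madden, Becker and Dall'Anese [1] introduced a sliding-window version. They note that every point connected to the departing point needs new connections, and they call the resulting change in the graph "catastrophic". Having no guarantee that the change is small, they recompute the spectral clustering at each arrival.

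Concretely, let $X_t\in\mathbb R^{N\times T}$ hold the $T$ most recent points, with each arrival overwriting the column of the oldest point. The sparse representation problem is
$$
C_t^*\in\operatorname*{argmin}_{\operatorname{diag}(C)=0}\ F_t(C)\equiv\|C\|_1+\frac\lambda2\|X_t-X_tC\|_F^2. \tag{SR$_t$}
$$
Here $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. Throughout, $\|\cdot\|$ is the Euclidean norm, $a_+=\max(a,0)$ and $\mu=1/\lambda$. If the minimizer is not unique, a column is kept for as long as it remains optimal.

Within one window, write $x_1,\dots,x_T$ for the points. We say that $x_j$ *uses* $x_i$ if $C^*_{ij}\ne0$, and call the number of users of $x_i$ its *in-degree*. Two questions arise.

**(q1)** Let $K_t$ be the number of surviving points whose columns differ between $C_t^*$ and $C_{t+1}^*$. How large can $K_t$ be?

**(q2)** How large can the drift $\sigma_t=\|C^*_{t+1}-C_t^*\|_F$ be?

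Sparsity does not answer these questions. It limits how many points one point uses, but leaves open that every column uses the same point. The theory of SSC addresses false connections [5, 6] and connectivity [7]. Closest to (q1) is the oracle region of You et al. [8], which decides whether a new point changes one given column but does not count the columns affected. To our knowledge, no worst-case bound better than $K_t\le T-1$ was available. For nearest-neighbor graphs, the in-degree is classically bounded in terms of the dimension [9], and indeed by the kissing number [10]. Those arguments do not apply directly, since the Lasso can select points that are not among the nearest neighbors.

The answer is expressed through spherical codes. Let $A_n(\mu)$ be the largest number of unit vectors in $\mathbb R^n$ whose pairwise squared distances all exceed $\mu$. For $\lambda>1$,
$$
\lambda^{(n-1)/2}\le A_n(1/\lambda)\le 2n\,(9\lambda)^{(n-1)/2}. \tag{1}
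$$
For the lower bound, lift a maximal separated subset of the unit ball of $\mathbb R^{n-1}$ to a hemisphere. For the upper bound, pack balls of radius $\sqrt\mu/2$ in a shell around the sphere.

Section 2 shows that in dimension $d$ the maximum in-degree is exactly $A_{d-1}(\mu)$, and the maximum of $K_t$ is exactly $2A_{d-1}(\mu)$. Section 3 answers (q2). Section 4 gives consequences for spectral clustering, and Section 5 evaluates the formula.

## 2. Changes in the Sparse Representation

Problem (SR$_t$) separates over the columns $c_j$. Put $\nu_j=\lambda(x_j-Xc_j)$. A feasible column is optimal if and only if, for all $l\ne j$,
$$
|\langle x_l,\nu_j\rangle|\le1,\qquad\text{and}\qquad \langle x_l,\nu_j\rangle=\operatorname{sign}(C_{lj})\ \text{ if } C_{lj}\neq0. \tag{2}
$$
The loss is strictly convex in $Xc_j$, so all minimizers give the same $\nu_j$.

**Assumption 1.** The points have unit norm, no two points of a window are parallel, and $\lambda>1$.

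For $\lambda\le1$ the minimizer is zero. Parallel points must be excluded because all copies of a point may use the same copy.

The upper bound is obtained by assigning a codeword to each user. Fix a point $z=x_i$. Changing the sign of a data point only changes the signs of its row and column in $C^*$, so we may assume $C^*_{ij}>0$ for all users $x_j$. By (2), $\nu_j=z+w_j$ with $w_j\perp z$. Let
$$
\tau_j=\langle x_j,z\rangle,\qquad y_j=\frac{x_j-\tau_jz}{1-\tau_j},
$$
so that $y_j$ is the stereographic projection of $x_j$ from $z$. Then
$$
\|y_j\|^2=\frac{1+\tau_j}{1-\tau_j},\qquad \langle x_l,\nu_j\rangle-1=(1-\tau_l)\big(\langle y_l,w_j\rangle-1\big). \tag{3}
$$

**Lemma 1.** *Let $\kappa=\mu(2-\mu)/4$. Under Assumption 1, every user $x_j$ of $z$ satisfies*
$$
\langle y_j,w_j\rangle>1+\kappa\|y_j\|^2\|w_j\|^2,
$$
*and $\langle y_l,w_j\rangle\le1$ for every other user $x_l$.*

*Proof.* The second claim follows from (2) and (3). For the first, drop the index $j$ and put $g=\langle x,\nu\rangle$ and $\omega=\|w\|^2$. By (3), we must show that $g-1>\kappa(1+\tau)\omega$.

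Let $v=Xc=x-\mu\nu$. By (2) and the triangle inequality,
$$
\langle v,\nu\rangle=\|c\|_1\ge\|v\|. \tag{4}
$$
If $w=0$, then (4) makes $v$, and hence $x$, a multiple of $z$. Thus $\omega>0$. Also $1=\|v+\mu\nu\|^2\ge\mu^2(1+\omega)$, so $s=\sqrt{1-\mu^2\omega}$ lies in $[\mu,1)$.

We have $\langle v,\nu\rangle=g-\mu\omega-\mu$ and $\|v\|^2=1-2\mu g+\mu^2(1+\omega)$. Squaring (4) gives $(g-\mu\omega)^2\ge s^2$. Since $g-\mu\omega\ge\mu>0$, it follows that $g\ge\mu\omega+s$.

Next, (4) gives $\langle v,w\rangle=\langle v,\nu\rangle-\langle v,z\rangle\ge0$. Hence
$$
\mu\omega\le\langle x,w\rangle\le\sqrt{(1-\tau^2)\omega},
$$
which implies $\tau\le s$. Using $1-s=\mu^2\omega/(1+s)$, we obtain
$$
\begin{aligned}
g-1-\kappa(1+\tau)\omega&\ge\omega\Big(\mu-\frac{\mu^2}{1+s}-\kappa(1+s)\Big)\\
&=\frac{\mu\omega(1-s)}{4(1+s)}\big((2-\mu)(1+s)-2\mu\big).
\end{aligned}
$$
This is positive because $(2-\mu)(1+s)>1+\mu>2\mu$. ∎

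The codeword of $x_j$ will be the bisector of the directions of $y_j$ and $w_j$. Combining a position with a normal is an idea familiar from Minty's parametrization [11] and Dudley's approximation of convex bodies [12]. The next inequality gives the exact constant needed here. Define
$$
\Phi(a,b,a',b')=\langle a,b\rangle\langle a',b'\rangle-\langle a,b'\rangle_+\langle a',b\rangle_+ .
$$

**Lemma 2.** *Let $a,b,a',b'$ be unit vectors with $\langle a,b\rangle>0$ and $\langle a',b'\rangle>0$. If the bisectors*
$$
m=\frac{a+b}{\|a+b\|},\qquad m'=\frac{a'+b'}{\|a'+b'\|}
$$
*make an angle $\phi\le\pi/2$, then $\Phi(a,b,a',b')\le\sin^2\phi$.*

*Proof.* Enlarging the space if necessary, choose a plane containing $m$ and $m'$. Let $J$ be a quarter turn of this plane with $m'=\cos\phi\,m+\sin\phi\,Jm$. Write
$$
a,b=\alpha m\pm(\xi Jm+e),\qquad a',b'=\alpha'm'\pm(\xi'Jm'+e'),
$$
where $\alpha,\alpha'>0$ and $e,e'$ are orthogonal to the plane. Put
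$$
P=\alpha\alpha'-\xi\xi',\qquad Q=\alpha\xi'+\alpha'\xi,\qquad H=\|e\|\|e'\|,
$$
and $h_\pm(\theta)=P\cos\theta\pm Q\sin\theta-H$. Expanding the inner products gives $\langle a,b'\rangle\ge h_+(\phi)$ and $\langle a',b\rangle\ge h_-(\phi)$. Moreover,
$$
P^2+Q^2=(\alpha^2+\xi^2)(\alpha'^2+\xi'^2)\le1.
$$

Let $\beta=(\xi^2+\|e\|^2)^{1/2}$, and define $\beta'$ likewise. Then $\langle a,b\rangle=\alpha^2-\beta^2$, so $\beta<\alpha$, and similarly $\beta'<\alpha'$. With $G=\langle a,b\rangle\langle a',b'\rangle$, the Cauchy–Schwarz inequality gives
$$
P-H\ge\alpha\alpha'-\beta\beta'=\sqrt{G+(\alpha\beta'-\alpha'\beta)^2}\ge\sqrt G .
$$
In particular $P>0$. Therefore
$$
h_+(\theta)h_-(\theta)=(P-H)^2+2PH(1-\cos\theta)-(P^2+Q^2)\sin^2\theta\ \ge\ G-\sin^2\theta .
$$

If $G\le\sin^2\phi$, the lemma is immediate. Otherwise $h_+h_->0$ on $[0,\phi]$. Both factors are positive at $0$, hence also at $\phi$. Thus $\langle a,b'\rangle_+\langle a',b\rangle_+\ge G-\sin^2\phi$. ∎

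The first theorem includes a tolerance $\eta$ for noise. It places no condition on the points that are not being counted, beyond Assumption 1.

**Theorem 1.** *Let Assumption 1 hold. Let $z$ be a point of the window, let $V\ni z$ be a subspace of dimension $k\ge2$, and let $0\le\eta<\mu/8$. In any minimizer, at most $A_{k-1}(\mu-8\eta)$ users $x_j$ of $z$ satisfy*
$$
\operatorname{dist}(x_j,V)\le\eta\operatorname{dist}(x_j,\mathbb Rz).
$$
*In particular, at most $A_{k-1}(\mu)$ users of $z$ lie in $V$.*

*Proof.* For each such user put $a_j=y_j/\|y_j\|$, $b_j=w_j/\|w_j\|$ and $p_j=\|y_j\|\|w_j\|$. Lemma 1 gives
$$
1\ge\langle a_j,b_j\rangle>\frac1{p_j}+\kappa p_j,\qquad \langle a_j,b_l\rangle_+\langle a_l,b_j\rangle_+\le\frac1{p_jp_l}\quad(l\ne j).
$$
The roots of $\kappa p^2-p+1$ are $2/(2-\mu)$ and $2/\mu$, and $p_j$ lies strictly between them. Hence $\kappa p_j>\mu/2$. With $f(u)=u-u^2/4$, we get
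$$
\Phi(a_j,b_j,a_l,b_l)>\kappa\Big(\frac{p_j}{p_l}+\frac{p_l}{p_j}\Big)+\kappa^2p_jp_l>2\kappa+\frac{\mu^2}4=f(\mu).
$$

Let $\Pi$ be the orthogonal projection onto $V\cap z^\perp$, which has dimension $k-1$. By hypothesis, $\|a_j-\Pi a_j\|\le\eta$. Since $\langle\Pi a_j,\Pi b_l\rangle=\langle\Pi a_j,b_l\rangle$, projecting all four vectors changes each inner product in $\Phi$ by at most $\eta$. Thus $\langle\Pi a_j,\Pi b_j\rangle>\mu/2-\eta>0$, and $\Phi$ changes by at most $4\eta$.

As $f'\ge1/2$ on $[0,1]$, the projected value of $\Phi$ exceeds $f(\mu-8\eta)>0$. Normalizing the four projected vectors multiplies it by a factor of at least one.

Let $m_j$ be the bisector of the normalized projections of $a_j$ and $b_j$, and let $\phi$ be the angle between $m_j$ and $m_l$. If $\phi>\pi/2$, then $\|m_j-m_l\|^2>2$. Otherwise Lemma 2 gives
$$
f(\|m_j-m_l\|^2)=\sin^2\phi>f(\mu-8\eta),
$$
and $f$ is increasing on $[0,2]$. In both cases $\|m_j-m_l\|^2>\mu-8\eta$. ∎

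The matching examples are Euclidean configurations placed in a small cap of the sphere. Given a unit vector $z$ and $r>0$, *lift* each $v\in z^\perp$ to
$$
\hat v=\frac{z+rv}{n_v},\qquad n_v=\sqrt{1+r^2\|v\|^2}.
$$
Call a unit vector $x$ *distant* from $z$ if $|\langle x,z\rangle|\le0.9$.

**Lemma 3.** *Let $U\subset z^\perp$ be finite, let $u\in U$, and let $B\subset U\setminus\{u\}$ be affinely independent. Suppose that a closed ball in $z^\perp$ with center $o$ has $B$ on its boundary and contains no point of $U\setminus(B\cup\{u\})$. Suppose also that*
$$
u=\mu o+\sum_{v\in B}p_vv,\qquad p_v>0,\qquad\sum_{v\in B}p_v=1-\mu .
$$
*Consider any window consisting of the lifts of $U$ and of distant points. For all small $r$, the optimal column of $\hat u$ is unique and has support $B$. Its entries tend to $p_v$ as $r\to0$.*

*Proof.* Seek $\nu=(1+r^2s)z+r\tilde o$ and coefficients $n_v\tilde p_v$, with $\tilde o\in z^\perp$. The condition $\langle\hat v,\nu\rangle\le1$ becomes
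$$
s+\langle v,\tilde o\rangle\le\frac{\|v\|^2}{1+n_v}. \tag{5}
$$
The identity $\hat u=\mu\nu+\sum_Bn_v\tilde p_v\hat v$ becomes
$$
\mu(1+r^2s)+\sum_B\tilde p_v=\frac1{n_u},\qquad \mu\tilde o+\sum_B\tilde p_vv=\frac u{n_u}. \tag{6}
$$
Equality in (5) for $v\in B$, together with (6), is a square linear system in $(s,\tilde o,\tilde p)$. Its data are continuous at $r=0$.

At $r=0$ the system is nonsingular. Indeed, a homogeneous solution satisfies
$$
\mu\|\tilde o\|^2=-\sum_B\tilde p_v\langle v,\tilde o\rangle=s\sum_B\tilde p_v=0.
$$
Hence $\tilde o=0$ and $s=0$, and then $\tilde p=0$ by affine independence.

If the ball has radius $\rho$, the solution at $r=0$ is $\big((\rho^2-\|o\|^2)/2,\,o,\,p\big)$, and (5) reads $\|v-o\|\ge\rho$. For small $r$, therefore, $\tilde p>0$ and (5) is strict outside $B\cup\{u\}$. Since $\nu\to z$, all lifted points have positive inner product with $\nu$, and distant points satisfy $|\langle x,\nu\rangle|<1$.

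Thus (2) holds, with strict inequality off $B$. Every optimal column is consequently supported on $B$. The lifts of $B$ are linearly independent, which gives uniqueness. ∎

We now return to the streaming problem.

**Assumption 2.** The stream lies in a union of $S$ subspaces of dimension at most $d$, where $d\ge2$.

Two cases are considered.

i) The minimizers are *subspace preserving*: each point is assigned to a subspace containing it, and uses only points assigned to that subspace. This is automatic for $S=1$, and it is the property that the recovery guarantees of [4, 5, 6] aim at.

ii) Nothing is assumed about the minimizers or the relative position of the subspaces.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*In case i), every in-degree is at most $A_{d-1}(\mu)$, and*
$$
K_t\le2A_{d-1}(\mu).
$$
*For every $d\ge2$, $\lambda>1$ and $T>4A_{d-1}(\mu)$, both bounds are attained by a stream in a single $d$-dimensional subspace.*

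*In case ii), every in-degree is at most $SA_d(\mu)$, and $K_t\le2SA_d(\mu)$. For $S\ge3$, $\lambda\ge2$ and all sufficiently large $N$ and $T$, some stream has*
$$
K_t\ge\lfloor(S-1)/2\rfloor\,(\lambda/9)^{(d-1)/2}.
$$

By (1), the worst case in ii) has order $S\lambda^{(d-1)/2}$, with constants depending only on $d$.

*Proof. Upper bounds.* In case i), apply Theorem 1 with $\eta=0$ to the subspace of $z$. In case ii), apply it to the span of $z$ and each subspace in turn, using that $A_n$ is nondecreasing in $n$. A line through $z$ contains no other point and contributes nothing.

Suppose that a surviving point uses neither the departing point in $C_t^*$ nor the arriving point in $C^*_{t+1}$. Its old and new columns are then supported on surviving points, where the two objectives agree. The two optimal values are therefore equal, so the old column remains optimal and is kept. Hence $K_t$ is at most the sum of two in-degrees.

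*Equality in case i).* Let $m_1,\dots,m_A\in z^\perp\cong\mathbb R^{d-1}$ be a code of size $A=A_{d-1}(\mu)$. Its inner products are less than $1-\mu/2$, so we can choose $\theta$ with
$$
\max\Big\{\frac\mu2,\ \max_{j\ne l}\langle m_j,m_l\rangle\Big\}<\theta<1-\frac\mu2 .
$$
Let $U$ consist of $0$, the points $2m_j$ and the points $u_j=2\theta m_j$. For $u_j$, take $B=\{0,2m_j\}$, the unit ball centered at $m_j$, and the positive weights
$$
p_0=1-\frac\mu2-\theta,\qquad p_{2m_j}=\theta-\frac\mu2. \tag{7}
$$
For $l\ne j$,
$$
\|2m_l-m_j\|^2=5-4\langle m_j,m_l\rangle>1,\qquad \|u_l-m_j\|^2=1+4\theta\big(\theta-\langle m_j,m_l\rangle\big)>1.
$$
By Lemma 3, all $A$ points $\hat u_j$ use $z=\hat 0$ when $r$ is small.

Build a second copy around a unit vector $z'\perp z$ in the same $\mathbb R^d$. Fill the window with the first copy, the second copy without $z'$, and points distant from both $z$ and $z'$. Let $z$ be the oldest point, and let $z'$ arrive next.

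Before the step, the $A$ users from the first copy use $z$. By Theorem 1, no other point does. After the step, the users of $z'$ are likewise exactly the $A$ users from the second copy. All $2A$ of these columns change.

*Lower bound in case ii).* Work in $\mathbb R^{d-1}\times\mathbb R\subset z^\perp$. A maximal $3\sqrt\mu$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $(\lambda/9)^{(d-1)/2}$ elements $\xi$. For each of them, put
$$
\rho=1+\|\xi\|^2/4,\qquad p_0=\mu(1-\rho/2)\in(0,\mu/2],
$$
$$
h_\xi=(\xi,2),\qquad o_\xi=(\xi,2-\rho),\qquad u_\xi=\big((1-p_0)\xi,\ 2-2\mu\big).
$$
Let $U$ consist of $0$ and all $h_\xi$ and $u_\xi$. Then $u_\xi=\mu o_\xi+(1-\mu-p_0)h_\xi$, and $1-\mu-p_0>0$.

The ball of radius $\rho$ about $o_\xi$ has $0$ and $h_\xi$ on its boundary. It meets the hyperplane of height $2$ only at $h_\xi$. Its section at height $2-2\mu$ has squared radius $4\rho\mu-4\mu^2<5\mu$. Every other $u_{\xi'}$ is at horizontal distance at least $3\sqrt\mu-\mu/2>\sqrt{5\mu}$ from $\xi$. Lemma 3, with $B=\{0,h_\xi\}$, shows that every $\hat u_\xi$ uses $z$.

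The two hyperplanes lift into two $d$-dimensional subspaces. Place $\lfloor(S-1)/2\rfloor$ copies in mutually orthogonal subspaces of $z^\perp$, sharing the point $0$. They do not interfere, because $\|v-o_\xi\|^2=\|v\|^2+\rho^2$ for $v$ in another copy.

Pad the window with distant points from the first subspace. Finally, replace $z$ by a point $z'$ orthogonal to the whole window, and take $\operatorname{span}(z,z')$ as one more subspace. No point uses $z'$, so every column that used $z$ changes. ∎

**Remark 1 (noise).** Suppose that each point is only within distance $\zeta$ of the union of subspaces. Theorem 1 with $\eta=\mu/16$ bounds the in-degree of $z=x_i$ by
$$
SA_d(\mu/2)+\#\{j\ne i:\operatorname{dist}(x_j,\mathbb Rz)<16\lambda\zeta\}.
$$
The second term cannot be dropped when $N\ge T$. Take $U=\{0,e_1,\dots,e_{T-1}\}$ with orthonormal $e_j$, and apply Lemma 3 with $u=e_j$, $B=\{0\}$ and $o=\lambda e_j$. The data are arbitrarily close to a line, yet $z$ has in-degree $T-1$.

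**Remark 2 (averaging over time).** The bound in case i) remains sharp within a factor of four on average over long windows. In the construction above, choose a unit vector $e\in z^\perp$ with $\langle e,m_j\rangle>0$ for at least half of the $j$. Send the lifts of all $u_j$ and $2m_j$, followed by those of $\varepsilon e,2\varepsilon e,\dots$, until $T$ points have been sent.

Fix such a $j$. For small $\varepsilon$, the system in Lemma 3 at $r=0$ with $B=\{k\varepsilon e,2m_j\}$ has positive weights and a center $o$ close to $m_j$. In particular $\langle e,o\rangle>T\varepsilon$, so the earlier multiples of $\varepsilon e$ lie outside the ball. Thus $\hat u_j$ switches to the newest multiple at each step. Alternating such blocks around $z$ and $z'$ gives $K_t\ge A/2$ on at least $T-2A-1$ of every $T$ steps.

## 3. Drift and Online Tracking

The drift can be large in two ways: a few columns can have large entries, or many columns can each move by a constant. The next result shows that the second effect dominates exactly when $d>6$.

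**Theorem 3.** *Under Assumptions 1 and 2,*
$$
\sigma_t\le2d\sqrt{K_t+1}+\frac\lambda2\sqrt{Sd}. \tag{8}
$$
*For fixed $S$ and $d\ge3$, the supremum of $\sigma_t$ over all window lengths and all streams in case i) is*
$$
\Theta\big(\lambda^{\max\{1,\,(d-2)/4\}}\big)\qquad\text{as }\lambda\to\infty.
$$

*Proof.* By (2),
$$
\|c_j\|_1=\langle x_j,\nu_j\rangle-\mu\|\nu_j\|^2\le\lambda/4. \tag{9}
$$
Any $d+1$ points of one subspace are linearly dependent. Solving the dependence for the point $x_j$ with the largest coefficient in absolute value writes $x_j$ as a combination of the other $d$, with coefficients in $[-1,1]$. For that point, $\|c_j\|_1\le\langle x_j,\nu_j\rangle\le d$. Hence at most $Sd$ columns have $\ell_1$ norm greater than $d$.

Any $K_t+1$ columns of a minimizer therefore have Frobenius norm at most $\big(d^2(K_t+1)+Sd\lambda^2/16\big)^{1/2}$. The triangle inequality gives (8). The asymptotic upper bound follows from Theorem 2 and (1).

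For the lower bounds, let $\lambda>5$ and work in $\mathbb R^d$.

*Drift of order $\lambda$.* Take the points $e_1$ and $x_\pm=2\mu e_1\pm\sqrt{1-4\mu^2}\,e_2$, with all other points orthogonal to $e_1$. The column of $e_1$ has coefficient $\lambda/8$ on each of $x_\pm$, as certified by $\nu=\lambda e_1/2$. Replace $x_-$ by a point orthogonal to $e_1$. The column now has the single coefficient $\mu$ on $x_+$, as certified by $\nu=\lambda e_1-x_+$. In both windows (2) is strict off a linearly independent support, so the columns are unique. Thus $\sigma_t\ge\lambda/8$.

*Drift of order $\lambda^{(d-2)/4}$.* Use the configuration of (7), with a code of size $A_{d-1}(5\mu)$ and $\theta=1-3\mu/4$. For each $j$, choose a unit vector $v_j\in z^\perp$ orthogonal to $m_j$, and add the two points
$$
h_j^\pm=(2-\varepsilon)m_j\pm\sqrt{5\varepsilon/2-\varepsilon^2}\;v_j .
$$
We have $\|h_j^\pm-m_j\|^2=1+\varepsilon/2$, and $h_l^\pm\to2m_l$ as $\varepsilon\to0$. For small $\varepsilon$, the added points thus lie outside all the unit balls used in (7). For small $r$, the coefficient of $\hat u_j$ on the lift of $2m_j$ is close to $1-5\mu/4$, and so exceeds $3/4$.

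Now replace $z$ by a distant point. For $u_j$, take $B=\{h_j^+,h_j^-\}$ with equal weights. The required center is $o=\chi m_j$, where $\chi=\frac12+(\lambda-1)\varepsilon$. The squared radius is
$$
(2-\chi)^2-\varepsilon\big(\tfrac32-2\chi\big),
$$
so $2m_j$ lies outside the ball for small $\varepsilon$.

As $\varepsilon\to0$, this ball tends to the ball of radius $3/2$ about $m_j/2$. For $l\ne j$, the point $2m_l$ is strictly outside the limiting ball. So is $u_l$, because
$$
\|u_l-m_j/2\|^2-\tfrac94=2\theta\big(2\theta-\theta^{-1}-\langle m_j,m_l\rangle\big)
$$
and $2\theta-\theta^{-1}\ge1-5\mu/2>\langle m_j,m_l\rangle$ for $\mu\le1/3$.

Choose $\varepsilon$ small, and then $r$ small. By Lemma 3, the coefficient on the lift of $2m_j$ drops to zero for every $j$. Hence, by (1),
$$
\sigma_t\ge\tfrac34\sqrt{A_{d-1}(5\mu)}\ge\tfrac34(\lambda/5)^{(d-2)/4}.\qquad∎
$$

These bounds apply to the online proximal gradient method of [1], with one added projection. Start from $C_0=0$. At time $t$, take $q$ proximal gradient steps on $F_t$ from $C_t$, with step size $\gamma=1/(\lambda T)$, and output the result $\hat C_t$. Obtain $C_{t+1}$ by projecting each column of $\hat C_t$ onto the Euclidean ball of radius $\lambda/4$.

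**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $K$ be the bound on $K_t$ from Theorem 2. For every $n\ge1$,*
$$
\frac1n\sum_{t=0}^{n-1}\frac{F_t(\hat C_t)-F_t(C_t^*)}{T}\le\frac{\lambda^3}{8q}\Big(K+1+\frac T{4n}\Big).
$$

*Proof.* The gradient of the smooth part of $F_t$ is $\lambda T$-Lipschitz. By the prox-gradient inequality [13, Thm. 10.16], one step $C\mapsto C^+$ satisfies
$$
F_t(C^+)-F_t(Y)\le\frac1{2\gamma}\big(\|C-Y\|_F^2-\|C^+-Y\|_F^2\big)
$$
for all feasible $Y$. Taking $Y=C$ shows that the objective does not increase. By (9), the projection does not increase the distance to $C_t^*$. Summing over the $q$ steps with $Y=C_t^*$ gives
$$
F_t(\hat C_t)-F_t(C_t^*)\le\frac{\lambda T}{2q}\big(\|C_t-C_t^*\|_F^2-\|C_{t+1}-C_t^*\|_F^2\big).
$$
Consecutive minimizers differ in at most $K+1$ columns, and all columns involved have norm at most $\lambda/4$. Therefore
$$
\|C_{t+1}-C_{t+1}^*\|_F^2-\|C_{t+1}-C_t^*\|_F^2\le(K+1)\lambda^2/4.
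$$
Sum over $t$ and use $\|C_0^*\|_F^2\le T\lambda^2/16$. ∎

The long-run objective error per data point is thus $\mathcal O(1/q)$, uniformly over streams and window lengths. The regret bound in [1, Thm. 2] instead involves the variation of the costs and of the minimizers as unknown quantities. That bound evaluates the iterate before the step on $F_t$, whereas Corollary 1 evaluates it after the steps.

## 4. Spectral Clustering

The spectral step uses the similarity matrix $W_t=|C_t^*|+|C_t^*|^{\top}$, its degree matrix $D_t$, and the normalized Laplacian $L_t=D_t^{-1/2}(D_t-W_t)D_t^{-1/2}$. Isolated vertices are given zero rows and columns in $L_t$.

The exact graph can be maintained by storing the vectors $\nu_j$. A column needs attention only if it uses the departing point, or if $|\langle x,\nu_j\rangle|>1$ for the arriving point $x$. These tests cost $\mathcal O(NT)$ operations. By the proof of Theorem 2, they select at most $K$ columns, with $K$ as in Corollary 1. Each arrival therefore requires at most $K+1$ Lasso solves.

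**Corollary 2.** *Let Assumptions 1 and 2 hold in case i), with unique minimizers, and put $A=A_{d-1}(\mu)$. Then:*

- *Every vertex has at most $A+d$ neighbors.*
- *Each arrival changes at most $2d(2A+1)$ edge weights.*
- *For any threshold, the numbers of eigenvalues of $L_t$ and $L_{t+1}$ below it differ by at most $(2d+1)(2A+1)$.*

*Proof.* Suppose $Xv=0$ for a nonzero $v$ supported within the support of $c_j$. Then $\langle\operatorname{sign}(c_j),v\rangle=\langle\nu_j,Xv\rangle=0$, so $c_j+\varepsilon v$ is also optimal for small $\varepsilon$. Uniqueness therefore makes each support linearly independent, and so of size at most $d$. The first two claims now follow from Theorem 2.

A row of $W_t$ can change only at the index of a changed column, or in the old or new support of such a column. There are at most $(2d+1)(2A+1)$ such indices. Deleting them leaves the same principal submatrix of $L_t$ and $L_{t+1}$. Cauchy interlacing gives the last claim. ∎

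Corollary 2 bounds how much of the graph is modified. It does not bound the movement of the trailing eigenvectors, which also depends on the spectral gap.

## 5. Numerical Values

Known spherical codes give exact worst-case values in case i). For $d=2$, the maximum in-degree is $2$ for every $\lambda$. For $d=3$, regular polygons give
$$
A_2(1/\lambda)=\Big\lceil\frac{\pi}{\arcsin\big(1/(2\sqrt\lambda)\big)}\Big\rceil-1\sim2\pi\sqrt\lambda .
$$
For $\lambda$ sufficiently close to $1$, compactness shows that $A_{d-1}(1/\lambda)$ is the kissing number of $\mathbb R^{d-1}$. Theorem 2 thus meets the nearest-neighbor bound of [10] at this end of the parameter range. The kissing numbers in the table are from [14, 15].

| $d$ | $\lambda$ | Maximum in-degree | Maximum $K_t$ |
|---|---|---|---|
| 2 | any | 2 | 4 |
| 3 | near 1 | 6 | 12 |
| 3 | 10 | 19 | 38 |
| 3 | 100 | 62 | 124 |
| 4 | near 1 | 12 | 24 |
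| 5 | near 1 | 24 | 48 |
| 9 | near 1 | 240 | 480 |
| 25 | near 1 | 196560 | 393120 |

The guarantee is informative for long windows and low-dimensional subspaces. The synthetic experiment of [1] has $d=5$ and only 50 points per subspace. In that dimension, the vertices of the 600-cell already give $A_4(1/\lambda)\ge120$ once $\lambda>(3+\sqrt5)/2$, so the bound gives no information at that sample size. Since Theorem 2 is exact, any smaller bound must use more about the stream than $d$ and $\lambda$.
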